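\documentclass[10pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\makeatletter
\renewcommand{\ALG@name}{Procedure}
\makeatother
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ps}{p_{\mathrm{selective}}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Computation of Selective $p$-values\\ for Attention Maps in Vision Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
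The attention map of a Vision Transformer (ViT) can be tested for significance by selective inference, but the selective $p$-value must be computed numerically.
The known guarantee bounds the absolute error of a grid search.
It assumes regular threshold crossings and known Lipschitz constants, and it needs $\Omega(\log(1/\eps))$ forward passes for accuracy $\eps$.
We remove these assumptions for the standard ViT and reduce the dependence on $\eps$ exponentially.
For all weights, all thresholds and almost every image, our procedure certifies the selective $p$-value to \emph{relative} error $\eps$ with $O(\log\log(1/\eps))$ passes, without truncating the line that it searches.
When the truncated region has $K$ regular boundary points, the number of passes is at most $K\log_2\log(1/\eps)+O(1)$.
We prove that the leading term, including its constant, is optimal near every such ViT in general position, even among randomized line searches that use derivatives.
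\end{abstract}

\section{Introduction}
\label{sec:intro}

The Vision Transformer (ViT)~\citep{dos} is widely used for image analysis, and its attention map is often read as an account of where the model looked.
In applications such as medical diagnosis, one also wants to know whether the highlighted region really differs from the rest of the image.
A classical test cannot tell, because the same image is used to choose the region and to test it.

Selective inference (SI)~\citep{lee,fithian} corrects this bias by conditioning on the chosen region.
\citet{source} introduced SI for ViT's attentions.
Their $p$-value is determined by the set $\cZ$ of points on a line in image space at which the ViT selects the observed region.
They approximate $\cZ$ by an adaptive grid on $[-S,S]$ with minimum width $\eps_{\min}$, and their Theorem~2 states that
\begin{equation}
\label{eq:old}
|\ps-p_{\mathrm{grid}}|=O\bigl(\eps_{\min}+\exp(-S^2/2)\bigr).
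\end{equation}

This guarantee has several limitations.
It assumes that the attention scores are differentiable and meet the threshold finitely often, always with nonzero slope.
These properties are not derived from the network, and min-max normalization can destroy the first.
The grid requires local Lipschitz constants, which are estimated heuristically.
The error is absolute, so it says little about small $p$-values.
Finally, the bound decreases at best exponentially in the number of forward passes (see \S\ref{sec:opt}).

To our knowledge, \eqref{eq:old} is still the best guarantee for this problem.
Exact line searches are available for piecewise linear networks~\citep{duy,miwa,onnx} and, recently, for algorithms built from rational functions~\citep{autosi}.
Neither class contains softmax attention.
\citet{bounded} obtain upper and lower bounds on the $p$-value from a partial search, once the intervals of that search can be computed exactly.
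Black-box methods based on grids, the bootstrap or sampling~\citep{leethesis,blackbox,pseudo} apply more widely, but they do not certify the value of $\ps$.

Our starting point is that layer normalization makes the unnormalized attention scores analytic on the whole line, \emph{including its two points at infinity}, with an explicit radius.
Analyticity of transformers at finite inputs is known~\citep{injective}.
We combine this with established numerical ideas.
Sampling inside a shrinking undecided set is standard in level set estimation~\citep{gotovos,bachoc}, and our rule for the next point is that of \citet{leja}.
For a single simple zero, interpolation with memory approaches order two per evaluation~\citep{traub}, and \citet{bww} showed that this order cannot be exceeded.
Doubly logarithmic lower bounds under a Gaussian prior appear in \citet{nrw}.
These zero-finding results concern general classes of functions.
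Here we must certify all zeros of a nonsmooth function on an unbounded line, and the hard instances must be actual ViTs.

This paper makes three contributions.
First, we derive from the architecture all the regularity that the computation needs (Lemmas~\ref{lem:analytic} and~\ref{lem:margin}).
Second, we replace \eqref{eq:old} by a certified relative error bound that has no tail term and decreases doubly exponentially in the number of passes (Theorem~\ref{thm:main} in \S\ref{sec:compute}).
Third, we prove a lower bound with the same leading constant (Theorem~\ref{thm:lower} in \S\ref{sec:opt}).

\section{Statistical Test for ViT's Attentions}
\label{sec:test}

This section recalls the test of \citet{source}.
Throughout, a ViT is the standard model, with layer normalization before each residual branch and GELU activations.
Appendix~\ref{app:vit} gives the details.
Its size and weights are arbitrary.

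\paragraph{Notations.}
An image is a random vector $X\sim\mathcal{N}(\mu,\Sigma)$ in $\RR^n$, with $\mu$ unknown and $\Sigma$ known and positive definite.
A property of almost every image therefore has probability one for every $\mu$.
Let $g(X)\in\RR^n$ be the vector of unnormalized attention scores.
For a threshold $\tau\in(0,1)$, the attention map and the attention region are
\[
\cA_i(X)=\frac{g_i(X)-\min_k g_k(X)}{\max_j g_j(X)-\min_k g_k(X)},
\qquad
\cM_X=\{i\in[n]\mid \cA_i(X)>\tau\}.
\]
We set $\cA_i=0$ when all scores are equal.
There is nothing to test in that case, so we consider observed images $X^\obs$ whose scores are not all equal.
Then $\cM=\cM_{X^\obs}$ and its complement are nonempty.

\paragraph{Statistical Inference.}
Put $\eta=1_{\cM}/|\cM|-1_{\cM^c}/|\cM^c|$.
The null hypothesis is $\mathrm{H}_0\colon\eta^\top\mu=0$, and the observed statistic is $z^\obs=\eta^\top X^\obs/\sqrt{\eta^\top\Sigma\eta}$.

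\paragraph{Conditional Distribution.}
Let $b=\Sigma\eta/\sqrt{\eta^\top\Sigma\eta}$ and $a=X^\obs-bz^\obs$.
Given the attention region and the nuisance component $a$, the null distribution of the statistic is $\mathcal{N}(0,1)$ restricted to the truncated region
\[
\cZ=\{z\in\RR\mid \cM_{a+bz}=\cM\}.
\]

\paragraph{Selective $p$-value.}
Let $\cI$ be the standard Gaussian measure.
For $B\subset\RR$, write $B_\inn=B\cap[-|z^\obs|,|z^\obs|]$ and $B_\out=B\setminus B_\inn$.
The selective $p$-value is
\begin{equation}
\label{eq:p}
\ps=\frac{\cI(\cZ_\out)}{\cI(\cZ_\out)+\cI(\cZ_\inn)}.
\end{equation}
Under $\mathrm{H}_0$ it is uniform on $[0,1]$, conditionally on the attention region (\citealp[Theorem~5.2]{lee}; \citealp[Theorem~1]{source}).

\section{Computing Selective $p$-values}
\label{sec:compute}

We now construct a procedure that encloses \eqref{eq:p} between two bounds.
We work in exact real arithmetic and measure cost by the number of forward passes.

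\paragraph{Compactification of the Conditional Data Space.}
We use the coordinate $\theta=\arctan z$ and write
\[
g(\theta)=g(a+b\tan\theta),\qquad \theta^\obs=\arctan z^\obs,\qquad \Theta=[-\pi/2,\pi/2].
\]
Subsets of $\RR$ are identified with their images in $\Theta$, whose endpoints have no mass.
In this coordinate $\cI$ has density $\phi(z)(1+z^2)\le2\phi(1)<1/2$, where $\phi$ is the standard Gaussian density.

\begin{lemma}
\label{lem:analytic}
The function $g$ extends analytically to a neighborhood of $\Theta$, and
\begin{equation}
\label{eq:deriv}
|g_i^{(k)}(\theta)|\le k!\,\rho^{-k}\qquad(\theta\in\Theta,\ i\in[n],\ k\ge0).
\end{equation}
The number $\rho\in(0,1]$ is given explicitly in \eqref{eq:rho}, in terms of the embedding layer and the norms of the weights.
Each value $g(\theta)$, including those at the endpoints, is obtained by one forward pass.
\end{lemma}

Appendix~\ref{app:analytic} contains the proof.
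The idea is to multiply the input of each layer normalization by $\cos\theta$, which removes the pole of $\tan\theta$.

\paragraph{Reformulation of the Truncated Region.}
For $y\in\RR^n$, let $h_{ijk}(y)=y_i-\tau y_j-(1-\tau)y_k$.
Then
\begin{equation}
\label{eq:minmax}
\cA_i(X)>\tau\iff\min_j\max_k h_{ijk}(g(X))>0.
\end{equation}
A pixel can stay exactly on the threshold along a whole interval, for example when it is interpolated between the highest and the lowest patch.
To allow for this, call $(i,j,k)$ \emph{tied} if $h_{ijk}(g(X^\obs))=0$ and $g_j(X^\obs)\ne g_k(X^\obs)$.
Put $\tilde h_{ijk}\equiv-1$ for tied triples and $\tilde h_{ijk}=h_{ijk}$ otherwise.
With $s_i=-1$ for $i\in\cM$ and $s_i=1$ for $i\notin\cM$, define the \emph{margin} $F$ by
\[
\Psi(y)=\max_i\Bigl(s_i\min_j\max_k\tilde h_{ijk}(y)\Bigr),\qquad F(\theta)=\Psi(g(\theta)).
\]
The map $\Psi$ is piecewise linear and $2$-Lipschitz for the maximum norm.

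\begin{lemma}
\label{lem:margin}
For every $\tau$ and almost every image, $F(\theta^\obs)<0$, and
\begin{equation}
\label{eq:sandwich}
\{F<0\}\subset\cZ\subset\{F\le0\}
\end{equation}
in the interior of $\Theta$.
The margin has finitely many zeros $q_1,\dots,q_K$ in $\Theta$, and there are positive integers $m_r$ and a constant $c\in(0,1]$ with
\begin{equation}
\label{eq:growth}
|F(\theta)|\ge c\min\{1,|\theta-q_1|^{m_1},\dots,|\theta-q_K|^{m_K}\}\qquad(\theta\in\Theta).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:margin}.
We write $m=\max\{1,m_1,\dots,m_K\}$ and $w=\cI(\cZ_\out)$.
Note that $w>0$, since $F(\theta^\obs)<0$.

\paragraph{Selective $p$-value Computation by Adaptive Interpolation.}
Suppose that $g$ has been evaluated on a finite grid $\mathcal{G}\subset\Theta$.
Let $\hat g(\theta)$ be the value at $\theta$ of the Lagrange interpolant of $g$ through the grid points at distance less than $\rho$ from $\theta$.
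If there are no such points, let $\hat g(\theta)=0$.
The Lagrange remainder formula and \eqref{eq:deriv} give
\begin{equation}
\label{eq:E}
|F(\theta)-\Psi(\hat g(\theta))|\le E(\theta):=2\prod_{x\in\mathcal{G}}\min\Bigl\{1,\frac{|\theta-x|}{\rho}\Bigr\}.
\end{equation}
Thus the sign of $F$ is known wherever $|\Psi(\hat g)|>E$.

Procedure~\ref{alg} keeps an accepted set $\cR$ and an undecided set $\cU$, and evaluates the network where $E$ is largest on $\cU$.
It also uses the exclusion rule of \citet[Lemma~1]{source} with a Lipschitz constant $\Lambda>0$ of $F$.
This needs no further knowledge, because $\Lambda=2/\rho$ is always admissible.
The output formulas are those of \citet{bounded}:
\begin{equation}
\label{eq:bounds}
p_-=\frac{\cI(\cR_\out)}{\cI(\cR)+\cI(\cU_\inn)},\qquad
p_+=\frac{\cI(\cR_\out)+\cI(\cU_\out)}{\cI(\cR)+\cI(\cU_\out)}.
\end{equation}

\begin{algorithm}[ht]
\caption{Selective $p$-value Computation by Adaptive Interpolation}
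\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $\rho$, $\Lambda$, $\Psi$, $z^\obs$ and access to $g$
\STATE $\mathcal{G}\leftarrow\emptyset$, $\cR\leftarrow\emptyset$, $\cU\leftarrow\Theta$
\WHILE{$\cI(\cU)>(\eps/2)\,\cI(\cR_\out)$}
\STATE choose $x\in\cU$ that maximizes $E$ on $\cU$
\STATE evaluate $g(x)$, add $x$ to $\mathcal{G}$, and update $\hat g$ and $E$
\STATE $\cU'\leftarrow$ closure of $\{\theta\in\cU : |\Psi(\hat g(\theta))|\le E(\theta),\ |F(x)|\le\Lambda|\theta-x|\}$
\STATE add to $\cR$ each $\theta\in\cU\setminus\cU'$ with $\Psi(\hat g(\theta))<-E(\theta)$ or $F(x)<-\Lambda|\theta-x|$
\STATE $\cU\leftarrow\cU'$
\ENDWHILE
\ENSURE $p_-$ and $p_+$ in \eqref{eq:bounds}
\end{algorithmic}
\end{algorithm}

Our main result is the following.
The quantities $K$, $m_r$, $c$ and $w$ appear only in the analysis.

\begin{theorem}
\label{thm:main}
For every ViT, every $\tau\in(0,1)$ and almost every image, the following holds.
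Let $\rho\in(0,1]$ satisfy \eqref{eq:deriv}, as the number in Lemma~\ref{lem:analytic} does.
For every $\eps\in(0,1)$, Procedure~\ref{alg} stops with
\[
p_-\le\ps\le p_+\le(1+\eps)\,p_-.
\]
The number $N$ of forward passes satisfies
\begin{equation}
\label{eq:N}
N\le N_0+\sum_{r=1}^K\left(1+\frac{\log\bigl(m\log_2\frac{6(K+1)}{c\,w\,\eps}\bigr)}{\log(1+1/m_r)}\right),
\qquad
N_0=\Bigl\lceil\frac{2\pi}{\rho}\Bigr\rceil\log_2\frac{16}{c(\rho/2)^m}.
\end{equation}
In particular, $N=O(\log\log(1/\eps))$ as $\eps\to0$.
If $m=1$, then $N\le K\log_2\log(1/\eps)+O(1)$, and \eqref{eq:N} also holds with
\begin{equation}
\label{eq:N0}
N_0=(3K+1)\Bigl(1+\frac{\Lambda}{c}\Bigr)\log_2\frac{32}{c\rho}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.
For $m=1$ and $K\ge1$, it says that the relative error after $N$ passes is $\exp(-\Omega(2^{N/K}))$.
The next lemma explains this rate.
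The \emph{level} of a grid point is the value of $E$ there when it is chosen in line~3.

\begin{lemma}
\label{lem:count}
Run the loop of Procedure~\ref{alg}, starting from any closed interval $\cU\subset\Theta$ on which \eqref{eq:growth} holds, and put $\omega=(c/2)(\rho/2)^m$.
\begin{enumerate}
\item[(a)] At all times $|F|\le2E$ on $\cU$. Every removed point has $F\ne0$, and it lies in $\cR$ exactly when $F<0$.
\item[(b)] An interval of length $\rho/2$ contains at most $\log_2(8/\omega)$ grid points of level greater than $\omega/2$.
\item[(c)] For $e_*\in(0,1/2]$, the number of grid points with level in $(e_*,\omega/2]$ is at most $\sum_r\bigl(1+\log\log_2(1/e_*)/\log(1+1/m_r)\bigr)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:count}.
Near a simple zero, a level $e$ confines the undecided set to an interval of length $O(e)$.
One more grid point in that interval then reduces $E$ on it to $O(e^2)$.

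Because the bounds are certified, the numerical error does not affect the type~I error rate.

\begin{corollary}
\label{cor}
Whenever the loop is interrupted, $p_+$ is a valid selective $p$-value.
Fix $\alpha\in(0,1)$ and run the loop until $\alpha\notin[p_-,p_+]$.
Then it stops almost surely, and rejecting when $p_+<\alpha$ has selective type~I error rate exactly $\alpha$.
\end{corollary}

\paragraph{Simple Crossings.}
We call the line \emph{nondegenerate} if there is no $\theta\in\Theta$ at which all entries of $g(\theta)$ are equal.
This means that min-max normalization is well defined on the closed line.
On such lines $m=1$ is the rule, as Appendix~\ref{app:generic} shows.

\begin{lemma}
\label{lem:generic}
There is a countable set of thresholds, depending only on the ViT and $\Sigma$, outside which the following holds for almost every image with a nondegenerate line.
No triple is tied.
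Every zero $q$ of $F$ is interior to $\Theta$ and differs from $\pm\theta^\obs$.
Near $q$ the margin is analytic, with $F'(q)\ne0$.
Two pixels with equal scores at $q$ have equal scores on all images.
In particular, we may take $m=1$, and $K$ is the number of boundary points of $\cZ$.
\end{lemma}

\paragraph{Implementation.}
The functions $\hat g$ and $E$ are piecewise polynomial.
Hence $\cR$ and $\cU$ are finite unions of intervals, and lines 3, 5 and 6 reduce to finding real roots of univariate polynomials.
These steps do not involve the network, and no derivative of the attention map is needed.

\section{Comparison and Optimality}
\label{sec:opt}

\paragraph{Methods for Comparison.}
Consider first the grid behind \eqref{eq:old}, with maximum width $\eps_{\max}$.
Let $q\in(-S,S-\eps_{\max})$ be a boundary point of $\cZ$ in the coordinate $z$.
Within distance $\eps_{\max}$ of $q$, a step certified by a Lipschitz constant is at most the distance to $q$.
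The first grid point beyond $q$ is therefore within $\eps_{\min}$ of it, and each further step at most doubles the distance.
So the grid has at least $\log_2(\eps_{\max}/\eps_{\min})$ points.
Adding a fast local root finder would not close the gap to Theorem~\ref{thm:main}.
The tail term alone calls for $2S/\eps_{\max}=\Omega(\sqrt{\log(1/\eps)})$ points.

We now compare with every \emph{line search}.
By this we mean a possibly randomized algorithm that adaptively visits at most $N$ points of $\Theta$ and returns a number $\hat p$.
On its $j$-th visit to a point it receives the $(j-1)$-th derivative of the score vector there.
Thus a value together with a first derivative costs two passes.

For a single known network, an algorithm could simply store the answer.
We therefore require it to work on a small neighborhood of the network.
Let $\mathcal{V}_\delta$ be the set of ViTs obtained by inserting one block in front of the first encoder block.
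The attention parameters of the new block are zero, and its MLP, of any width, is
\[
\psi(y)=W_2\,\sigma(W_1y+b_1),\qquad\|W_1\|,\|W_2\|,\|b_1\|\le\delta,
\]
where $\sigma$ is the GELU.
The choice $\psi=0$ gives the original attention map.
The line search may know everything except $\psi$.

\paragraph{Results.}
Below, $PW_E$ is the centered patch embedding matrix of Appendix~\ref{app:vit}.

\begin{theorem}
\label{thm:lower}
Take any ViT with $\operatorname{rank}(PW_E)\ge3$ and any threshold outside the countable set of Lemma~\ref{lem:generic}.
For almost every image with a nondegenerate line and $K\ge1$, and for every sufficiently small $\delta>0$, there is a constant $C$ such that the following holds for all small $\eps$.
\begin{enumerate}
\item[(a)] All networks in $\mathcal{V}_\delta$ select the same region at $X^\obs$. On each of them, Procedure~\ref{alg} with the original $\Psi$ and a common $\rho$ attains relative error $\eps$ within $K\log_2\log(1/\eps)+C$ passes.
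\item[(b)] If a line search achieves $|\hat p-\ps|\le\eps$ with probability at least $1/2$ on every network in $\mathcal{V}_\delta$, then
\[
N\ge K\log_2\log(1/\eps)-2K\log_2\log\log(1/\eps)-C.
\]
\end{enumerate}
\end{theorem}

The optimal number of passes is thus $(K+o(1))\log_2\log(1/\eps)$.
The proof, in Appendix~\ref{app:lower}, draws $W_2$ at random and shows that every boundary point must be located separately.

\paragraph{Discussion.}
Our results are theoretical, and we report no experiments.
The optimality concerns the dependence on $\eps$, and we do not claim that $N_0$ is optimal.
The radius \eqref{eq:rho} is exponentially small in the depth, so $N_0$ in \eqref{eq:N} is very large for deep networks.
Lipschitz constants computed from weight norms have the same defect.
If $m=1$ and a good Lipschitz constant is supplied, which is the kind of information that \eqref{eq:old} presupposes, then \eqref{eq:N0} depends on $\rho$ only through $\log(1/\rho)$.
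We count passes and not bit operations.
Finally, \eqref{eq:old} is stated for abstract score functions, whereas we use the architecture.
We do not cover ReLU activations or normalization placed after the residual sum.

\section{Conclusion}

We showed that the selective $p$-value of a ViT attention region can be certified to relative error $\eps$ with $O(\log\log(1/\eps))$ forward passes, with no regularity assumption on the attention map.
In general position we also determined the optimal leading constant.
It remains to find computable radii that are close to the true ones for large trained networks.

\appendix
\section{Details of the Vision Transformer Model}
\label{app:vit}

\subsection{Structure of the Model}

The image is divided into disjoint patches $X_{[1]},\dots,X_{[J]}$.
The token $x_t\in\RR^d$ is $W_EX_{[t]}$ plus a constant position vector, and the class token $x_0$ is constant.
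Let $P=I-11^\top/d$.
We absorb the gain, shift and scale of each layer normalization into the affine map that follows it.
The normalization then takes the form
\[
\nu(x)=Px\big/\sqrt{\|Px\|^2+\gamma^2},
\]
where $\gamma>0$ comes from the usual stabilizing constant.
The $L$ encoder blocks perform $2L$ updates
\[
(x_t)_t\leftarrow(x_t)_t+B_s(\nu(x_0),\dots,\nu(x_J)),\qquad s=1,\dots,2L.
\]
For odd $s$, the branch $B_s$ is softmax self-attention with $H$ heads and affine query, key, value and output maps.
The usual scaling of the logits is absorbed into the query map.
For even $s$, it applies a two-layer MLP to each token, with activation $\sigma(x)=x\Phi(x)$, where $\Phi'=\phi$.

Norms are Euclidean for vectors and spectral for matrices.
Let $W\ge1$ bound the norms of all matrices and biases in the branches, and put $\Gamma=7HW^2$.

\subsection{Computation of the Attention Scores}

Let $\hat A_l$ be the attention matrix of block $l$, averaged over heads.
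Attention rollout~\citep{abnar} forms $\bar A=(\hat A_L+I)\cdots(\hat A_1+I)$.
The patch entries of the class-token row of $\bar A$ are upsampled by fixed convex combinations, for example bilinearly.
We define $g(X)$ as $3^{-L}$ times the result.
This factor does not affect $\cA$.
As a composition of real-analytic maps, $g$ is real-analytic on $\RR^n$.

On the line $a+bz$ the initial tokens are $u_tz+v_t$, with $u_0=0$ and $u_t=W_Eb_{[t]}$.
Let $u_{\max}=\max_t\|Pu_t\|$, and let $u_{\min}$ be the least nonzero $\|Pu_t\|$, or $\infty$ if there is none.
We define
\begin{equation}
\label{eq:rho}
R=\max_t\|v_t\|+2L\Gamma,\qquad
\lambda=1+\frac1\gamma+\frac{1+R/\gamma}{u_{\min}},\qquad
\rho=\frac{(17\lambda\Gamma^2)^{-2L}}{u_{\max}+R+\gamma}.
\end{equation}

\section{Proofs}

We use the following standard fact~\citep{mityagin}.
The zero set of a nonzero real-analytic function on $\RR^n$ is covered by countably many smooth hypersurfaces.
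In particular, it is a Lebesgue null set.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\label{app:main}

By \eqref{eq:sandwich} and Lemma~\ref{lem:count}(a), we have $\cR\subset\cZ\subset\cR\cup\cU$ at all times, up to the endpoints of $\Theta$.
The ratio \eqref{eq:p} increases with $\cI(\cZ_\out)$ and decreases with $\cI(\cZ_\inn)$.
Hence $p_-\le\ps\le p_+$ at all times.

Put $A=\cI(\cR_\out)$.
When the loop stops, $0<w\le A+\cI(\cU)\le3A/2$, so $A>0$ and
\[
\frac{p_+}{p_-}\le\Bigl(1+\frac{\cI(\cU_\out)}{A}\Bigr)\Bigl(1+\frac{\cI(\cU_\inn)}{A}\Bigr)\le\exp(\eps/2)\le1+\eps.
\]

To count the passes, let $e_*=(c/2)\bigl(\eps w/(3K+3)\bigr)^m$.
Suppose that $E\le e_*$ on $\cU$.
By Lemma~\ref{lem:count}(a) and \eqref{eq:growth}, every point of $\cU$ is within $\eps w/(3K+3)$ of a zero.
The density of $\cI$ is below $1/2$, so $\cI(\cU)\le\eps w/3$.
Then $A\ge w-\cI(\cU)\ge2w/3$, and the loop stops.
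Hence every grid point has level greater than $e_*$.
Cover $\Theta$ by $\lceil2\pi/\rho\rceil$ intervals of length $\rho/2$ and apply Lemma~\ref{lem:count}(b) and (c).
Since $\log_2(1/e_*)\le m\log_2(6(K+1)/(cw\eps))$, this gives \eqref{eq:N}.

Now let $m=1$, and put $\ell=\log_2(8/\omega)=\log_2(32/(c\rho))\ge5$.
We recount the points of level greater than $\omega/2$.
Write $\operatorname{dist}(\theta)=\min\{1,|\theta-q_1|,\dots,|\theta-q_K|\}$.
By line~5, every grid point chosen after $x$ is at least $c\operatorname{dist}(x)/\Lambda$ away from $x$.
\begin{itemize}
\item The set where $\operatorname{dist}=1$ contains at most $1+\pi\Lambda/c$ grid points.
\item For $1\le j\le\lceil\log_2(4/\rho)\rceil$, the set where $2^{-j}\le\operatorname{dist}<2^{1-j}$ lies in $2K$ intervals of length $2^{-j}$. It contains at most $2K(1+\Lambda/c)$ grid points, and there are at most $\ell$ values of $j$.
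\item The rest lies in $K$ intervals of length $\rho/2$, which contribute at most $K\ell$ points by Lemma~\ref{lem:count}(b).
\end{itemize}
The sum is at most \eqref{eq:N0}.

For the corollary, $p_+\ge\ps$ gives validity.
The grid points do not depend on $\eps$, so $p_+-p_-\to0$ as the loop continues.
The decision is thus reached whenever $\ps\ne\alpha$, and it agrees with that of $\ps$.
For each region, $\{\ps=\alpha\}$ has probability zero under $\mathrm{H}_0$.
It is therefore a Lebesgue null set. \qed

\subsection{Proof of Lemma~\ref{lem:analytic}}
\label{app:analytic}

\paragraph{Branches.}
Give arrays of tokens the norm $\max_t\|x_t\|$.
Consider complex arrays within $1/\Gamma$ of a real array of norm at most one.
Each attention logit differs from its value at the real array by at most $5W^2/\Gamma<\pi/3$.
So the logits $\xi_k$ in a row satisfy $\operatorname{Re}\sum_k\exp\xi_k\ge\frac12\sum_k|\exp\xi_k|$.
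The softmax rows are therefore holomorphic, with $\ell_1$-norm at most $2$.
Value vectors have norm at most $3W$, so an attention branch is bounded by $6HW^2+W\le\Gamma$.

In an MLP, the vector of preactivations has norm at most $3W$, and its entries have imaginary part at most $1$ in modulus.
For $|\operatorname{Im}\xi|\le1$ we have $|\Phi(\xi)|\le1+\exp(1/2)/\sqrt{2\pi}\le2$.
So this branch is bounded by $6W^2+W\le\Gamma$.
Schwarz's lemma now gives, for every real array $y$ of norm at most one,
\begin{equation}
\label{eq:branch}
\|B_s(y+y')-B_s(y)\|\le2\Gamma^2\|y'\|\qquad(y'\text{ complex},\ \|y'\|<1/\Gamma).
\end{equation}

\paragraph{Normalization.}
Let $\mathsf{n}(y)=y/\sqrt{y^\top y}$, with the principal square root.
Take a real $y\ne0$ and a complex $y'$ with $\beta=\|y'\|/\|y\|\le1/4$.
Then $(y+y')^\top(y+y')=\|y\|^2(1+\xi)$ with $|\xi|\le9\beta/4\le9/16$.
In this range $|(1+\xi)^{-1/2}-1|\le(1-|\xi|)^{-1/2}-1\le|\xi|$.
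Hence $\mathsf{n}$ is holomorphic at $y+y'$, and
\begin{equation}
\label{eq:norm}
\|\mathsf{n}(y+y')-\mathsf{n}(y)\|\le|\xi|+\beta(1+|\xi|)\le4\beta.
\end{equation}

\paragraph{Removing the Pole.}
Write the token after $s$ updates as $u_t\tan\theta+r_t^s(\theta)$, so that $r_t^0=v_t$.
For $|\theta|<\pi/2$, its normalization consists of the first $d$ coordinates of $\mathsf{n}(y_t^s)$, where
\begin{equation}
\label{eq:hom}
y_t^s=
\begin{cases}
(Pu_t\sin\theta+Pr_t^s\cos\theta,\ \gamma\cos\theta)&(Pu_t\ne0),\\
(Pr_t^s,\ \gamma)&(Pu_t=0).
\end{cases}
\end{equation}
The offset $r_t^{s+1}$ is $r_t^s$ plus the output of $B_{s+1}$.
The vectors \eqref{eq:hom} are nonzero for all real $\theta$ and all real offsets.
This recursion therefore defines the forward pass for every real $\theta$.
Let $G(\theta,\zeta)$ denote the scores it gives from the initial offsets $v_t+\zeta_t$.
Then $G$ is jointly real-analytic, and $g(\theta)=G(\theta,0)$.

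For real $\theta$ and $\zeta=0$ we have $\|r_t^s\|\le R$.
In the first case of \eqref{eq:hom},
\[
|\cos\theta|\le\|y_t^s\|/\gamma,\qquad \|Pu_t\|\,|\sin\theta|\le(1+R/\gamma)\|y_t^s\|.
\]
Since $|\sin\theta|+|\cos\theta|\ge1$, it follows that $\|y_t^s\|\ge1/\lambda$.
The same bound is clear in the second case.

\paragraph{Complex Extension.}
Fix a real $\theta_0$.
On the disc $|\theta-\theta_0|<\rho$, sine and cosine differ from their central values by at most $2\rho$, and $|\cos\theta|\le2$.
We show by induction on $s$ that $r^s$ is holomorphic on the disc and that
\[
\Delta_s:=\rho(u_{\max}+R+\gamma)+\sup_{\theta,t}\|r_t^s(\theta)-r_t^s(\theta_0)\|\le(17\lambda\Gamma^2)^{s-2L}.
\]
For $s=0$ this is \eqref{eq:rho}.
Suppose it holds for some $s<2L$.
Then
\[
\|y_t^s(\theta)-y_t^s(\theta_0)\|\le2\Delta_s\le2\lambda\Delta_s\|y_t^s(\theta_0)\|,\qquad 2\lambda\Delta_s<1/4.
\]
By \eqref{eq:norm}, the normalized tokens are holomorphic and move by at most $8\lambda\Delta_s<1/\Gamma$.
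By \eqref{eq:branch}, $\Delta_{s+1}\le(1+16\lambda\Gamma^2)\Delta_s\le17\lambda\Gamma^2\Delta_s$, which completes the induction.

On the disc, the rows of each $\hat A_l+I$ have $\ell_1$-norm at most $3$.
Hence $|g_i|\le1$ there, and Cauchy's estimate gives \eqref{eq:deriv}. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}
\label{app:margin}

There are finitely many functions $h_{ijk}\circ g$ and $g_i-g_j$, and all are analytic on $\RR^n$.
For almost every image, any of them that vanishes at $X^\obs$ vanishes identically.
For a tied triple we have therefore replaced the constant $0$ by $-1$.
This does not change the truth of the right side of \eqref{eq:minmax}, and \eqref{eq:sandwich} follows.
It also shows that $\tilde h_{ijk}\circ g\le h_{ijk}\circ g$ for all triples.

Let $\mathcal{H}$ be the set of functions $h_{ijk}\circ g$ that are nonzero at $X^\obs$.
It is nonempty, because the observed scores are not all equal.
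We claim that
\begin{equation}
\label{eq:H}
|F(\theta)|\ge\min\Bigl\{1,\min_{h\in\mathcal{H}}|h(\theta)|\Bigr\}\qquad(\theta\in\Theta).
\end{equation}
Let $(i,j,k)$ attain the successive extrema in $F(\theta)$.
The claim is clear if the triple is tied or its function lies in $\mathcal{H}$.
Otherwise $g_i\equiv g_j\equiv g_k$ and $F(\theta)=0$.
For every $k'$ we then have $h_{ijk'}\circ g=(1-\tau)(g_j-g_{k'})$, so $(i,j,k')$ is not tied.
The maximum over $k'$ is zero, so $g_i(\theta)$ is the least score.
If $g_{j'}(\theta)$ is the greatest score, then
\[
0\le\max_{k'}\tilde h_{ij'k'}(g(\theta))\le\max_{k'}h_{ij'k'}(g(\theta))=-\tau\bigl(g_{j'}(\theta)-g_i(\theta)\bigr).
\]
So all scores at $\theta$ are equal, and the right side of \eqref{eq:H} is zero.
This proves the claim.

By \eqref{eq:H}, $F(\theta^\obs)\ne0$, so $F(\theta^\obs)<0$ by \eqref{eq:sandwich}.
By Lemma~\ref{lem:analytic}, each $h\in\mathcal{H}$ is a nonzero analytic function near the compact interval $\Theta$.
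It has finitely many zeros there, each of finite order.
Hence $F$ has finitely many zeros, and \eqref{eq:growth} holds near each of them.
Elsewhere it follows from continuity and compactness. \qed

\subsection{Proof of Lemma~\ref{lem:count}}
\label{app:count}

(a) Initially $|F|\le2=E$.
After line~5, \eqref{eq:E} gives $|F|\le2E$ on a dense subset of $\cU'$, and both sides are continuous.
A removed point violates one of the two inequalities in line~5.
At such a point $F$ has the sign of $\Psi(\hat g)$ or of $F(x)$, respectively, and this sign is nonzero.

(b) Each earlier grid point in the interval contributes a factor of at most $1/2$ to $E$.
So the $k$-th grid point in it has level at most $2^{2-k}$.

(c) Levels do not increase, since $E$ decreases and $\cU$ shrinks.
Let $x$ have level $e\le\omega/2$.
Then $|F(x)|\le2e<c$, so $|x-q_r|\le(2e/c)^{1/m_r}$ for some $r$.
Assign $x$ to one such $r$.
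Let $x'$ be the next point assigned to $r$, with level $e'\le e$.
When $x$ was chosen, $x'$ was undecided, so $E(x')\le e$ at that time.
Therefore
\[
e'\le e\,\frac{|x'-x|}{\rho}\le e\,\frac2\rho\Bigl(\frac{2e}{c}\Bigr)^{1/m_r}\le e\Bigl(\frac e\omega\Bigr)^{1/m_r}.
\]
The $k$-th point assigned to $r$ thus has level at most $\omega\,2^{-(1+1/m_r)^{k-1}}$.
Since $\omega\le1$, this exceeds $e_*$ only if $(1+1/m_r)^{k-1}<\log_2(1/e_*)$. \qed

\subsection{Proof of Lemma~\ref{lem:generic}}
\label{app:generic}

There are finitely many possible directions $b$, one for each region.
For each of them, $g^{b,\pm}(X)=\lim_{z\to\pm\infty}g(X+bz)$ is analytic in $X$, by the joint analyticity of $G$.
Define
\[
D_{b,ijk}=(g_j-g_k)\,\partial_b(g_i-g_k)-(g_i-g_k)\,\partial_b(g_j-g_k).
\]
Let $V\subset\RR^n$ be the union of the zero sets of those functions $g_i-g_j$ and $D_{b,ijk}$ that are not identically zero.
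This set does not depend on $\tau$, and its $(n-1)$-dimensional Hausdorff measure is $\sigma$-finite.
We exclude $\tau$ in two cases:
\begin{enumerate}
\item[(i)] $V\cap\{\cA_i=\tau\}$ has positive $(n-1)$-dimensional measure for some $i$;
\item[(ii)] $y_i-y_k\equiv\tau(y_j-y_k)\not\equiv0$ for some triple and some $y$ among $g$ and the $g^{b,\pm}$.
\end{enumerate}
For fixed $i$ the sets in (i) are disjoint, so (i) excludes countably many values.
Case (ii) excludes finitely many.

Fix any other $\tau$.
Each cylinder $(V\cap\{\cA_i=\tau\})+\RR b$ is Lebesgue null, and we discard the images in it.
We also discard the zero sets of all nonzero functions $h_{ijk}\circ y$, with $y$ as in (ii).
A tied triple would now put $\tau$ in case (ii), so there is none.

Let $F(q)=0$.
Call $(i,j,k)$ \emph{active} if $g_j(q)$ is the greatest score, $g_k(q)$ is the least, and $h_{ijk}(g(q))=0$.
An active triple exists, and $g_j(q)>g_k(q)$ by nondegeneracy.
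If $q=\pm\pi/2$, then $h_{ijk}\circ g^{b,\pm}$ vanishes at $X^\obs$, hence identically, which is case (ii).
So $q$ is interior.

The image $X_q=a+b\tan q$ has $\cA_i(X_q)=\tau$, and therefore $X_q\notin V$.
Consequently, scores that agree at $X_q$ agree everywhere.
All active triples thus give the same function $s_ih_{ijk}\circ g$ on $\RR^n$.
For $y$ near $g(q)$, $\Psi(y)$ equals $s_ih_{ijk}(y)$ for some active triple.
Hence $F$ is analytic near $q$.

Suppose that $F'(q)=0$.
At $X_q$ we have $D_{b,ijk}=(g_j-g_k)\,\partial_b(h_{ijk}\circ g)=0$, so $D_{b,ijk}\equiv0$.
Then $(g_i-g_k)/(g_j-g_k)$ equals $\tau$ on the line near $X_q$.
By analyticity, $h_{ijk}\circ g$ vanishes on the whole line, including $X^\obs$.
This again leads to case (ii), so $F'(q)\ne0$.

Finally, $q\ne\theta^\obs$ by Lemma~\ref{lem:margin}.
If $q=-\theta^\obs$, the nonzero function $h_{ijk}\circ g$ vanishes at $X^\obs-2z^\obs b$.
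For a fixed region this point is an invertible linear function of $X^\obs$, so such images form a null set. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Constants $C$ may depend on the network, $\Sigma$, $\tau$, the image and $\delta$, but not on $\psi$ or $\eps$.
We need a small GELU layer that behaves like a space of polynomials.
It is constructed in Appendix~\ref{app:features}.

\begin{lemma}
\label{lem:features}
For all large $D$ there is a map $\varphi(y)=\sigma(W_1y+b_1)\in\RR^{d'}$, with $d'\le D^C$ and $\|W_1\|,\|b_1\|\le\delta$, that has the following property.
For any $y_0,\dots,y_k$ in the closed unit ball of $\RR^d$, with $k\le D$, there is a unit vector $\beta$ such that
\[
|\beta^\top\varphi(y_0)|\ge\exp(-CD^2)\prod_{j=1}^k\|y_0-y_j\|.
\]
Moreover, if a point occurs $l$ times among $y_1,\dots,y_k$, all derivatives of $\beta^\top\varphi$ of order less than $l$ vanish there.
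\end{lemma}

\paragraph{Step 1: The Perturbed Networks.}
Let $\nu_t(\theta)$ be the normalized initial tokens.
The inserted block has uniform attention.
In the rollout it adds the same constant to every score, and the scale $3^{-L}$ becomes $3^{-L-1}$.
No triple is tied, so $\Psi$ is positively homogeneous and ignores a common additive constant.
The new margin is therefore one third of
\[
F_\psi(\theta)=\Psi\bigl(G(\theta,\zeta)\bigr),\qquad\zeta_t=\psi(\nu_t(\theta)).
\]
On the unit ball, $\psi$ and its derivative have norm at most $2\delta^2$.

Near $(q_r,0)$, the continuous function $\Psi\circ G$ equals at each point one of the analytic functions $s_ih_{ijk}\circ G$, with $(i,j,k)$ active as in Appendix~\ref{app:generic}.
These functions agree on all actual images.
Moving the single token $t$ along $u_t$ corresponds to moving the image along the restriction of $b$ to patch $t$.
So at $(q_r,0)$ they have a common derivative in this direction, as well as in $\theta$.
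The derivatives along the $u_t$ sum to $F'(q_r)\cos^2q_r\ne0$.
Choose $t(r)\ge1$ for which the derivative is nonzero.
Then $Pu_{t(r)}\ne0$, because the network reads its tokens only through $P$.

By continuity, there are $\kappa>0$ and disjoint closed intervals $I_r$ centered at $q_r$, avoiding $\pm\theta^\obs$ and $\pm\pi/2$, such that the following holds for small $\delta$.
\begin{enumerate}
\item[(P1)] On $I_r$, $F_\psi$ is monotone with slopes of modulus between $\kappa$ and $C$. It has one zero $q_r^\psi$ there, at distance at least a constant $e_0\in(0,1)$ from the ends of $I_r$.
\item[(P2)] Outside $\bigcup_rI_r$, $F_\psi$ has the sign of $F$, and $|F_\psi|\ge1/C$.
\item[(P3)] For $\theta\in I_r$ and $\|\zeta\|\le2\delta^2$, $\Psi(G(\theta,\zeta))$ is monotone, with slopes of modulus at least $\kappa$, as $\zeta_{t(r)}$ moves along $\hat u_r=u_{t(r)}/\|u_{t(r)}\|$.
\end{enumerate}
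Here we use that, on a segment, a continuous selection from finitely many analytic functions has finitely many pieces.

By (P2), $F_\psi(\theta^\obs)<0$, so the observed region and the line are unchanged.
The inclusions \eqref{eq:sandwich} hold for $F_\psi$ by \eqref{eq:minmax}.
By (P1) and (P2), \eqref{eq:growth} holds with $m=1$, and $c$ and $w$ are bounded below uniformly in $\psi$.
Formula \eqref{eq:rho} with $L+1$ blocks gives a common $\rho$.
The proof of Theorem~\ref{thm:main} now gives part (a).

\paragraph{Step 2: Separation of the Tokens.}
Let $t\ge1$ and $t'\ne t$.
Suppose that $P(u_tz+v_t)=P(u_{t'}z'+v_{t'})$ for some $z,z'$.
Then $PW_EX^\obs_{[t]}$ lies in an affine space of dimension at most two, determined by $b$ and the other patches.
By the rank assumption, this happens only for a null set of images, which we discard.

The map $\nu$ is a diffeomorphism from the range of $P$ onto its open unit ball.
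Also, $\|\nu_{t'}(\pm\pi/2)\|=1$ when $Pu_{t'}\ne0$, and $\nu_{t'}$ is constant otherwise.
By compactness, for $t=t(r)$, $\theta\in I_r$ and $\theta'\in\Theta$,
\begin{equation}
\label{eq:sep}
\|\nu_t(\theta)-\nu_t(\theta')\|\ge|\theta-\theta'|/C,\qquad
\|\nu_t(\theta)-\nu_{t'}(\theta')\|\ge1/C\quad(t'\ne t).
\end{equation}

\paragraph{Step 3: From the $p$-value to One Boundary Point.}
We may assume $z^\obs\ne0$.
By (P1) and (P2), $\ps=p(q_1^\psi,\dots,q_K^\psi)$ for a fixed smooth function $p$ on $\prod_rI_r$.
Both masses in \eqref{eq:p} are bounded below, because $\cZ$ contains a fixed neighborhood of $z^\obs$.
Each boundary point changes exactly one of them.
So every partial derivative of $p$ has constant sign and modulus between $1/C$ and $C$.

Take a line search as in (b).
We may assume $N\le K\log_2\log(1/\eps)$.
After it ends, we continue as follows.
\begin{itemize}
\item Choose $r$ such that $I_r$ received at most $N/K$ visits.
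\item For each $r'\ne r$, run the loop of Procedure~\ref{alg} from $\cU=I_{r'}$ until $E\le c\eps/2$ on $\cU$. By Lemma~\ref{lem:count}, this takes $O(\log\log(1/\eps))$ visits, all in $I_{r'}$. Any remaining point $\hat q_{r'}\in\cU$ is within $\eps$ of $q_{r'}^\psi$.
\item Visit the point $\hat q_r\in I_r$ that minimizes $|p(\hat q_1,\dots,\hat q_K)-\hat p|$.
\end{itemize}
If $|\hat p-\ps|\le\eps$, the bounds on the derivatives of $p$ give
\begin{equation}
\label{eq:hit}
|\hat q_r-q_r^\psi|\le C\eps.
\end{equation}
On $\mathcal{V}_\delta$ the extended search makes at most $N^*=\lceil C\log\log(1/\eps)\rceil$ visits $\theta_1,\theta_2,\dots$, of which at most $N/K+1$ lie in $I_r$.
On other networks we stop it after $N^*$ visits.

\paragraph{Step 4: A Random Network.}
Apply Lemma~\ref{lem:features} with $D=N^*(J+1)$.
Let $\psi=\varsigma\,\Xi\varphi$, where $\Xi\in\RR^{d\times d'}$ has independent standard Gaussian entries and $\varsigma=\delta/(4\sqrt{dd'})$.
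Let $\mathcal{E}$ be the event that $\varsigma\Xi$ has Frobenius norm at most $\delta$.
By Markov's inequality, $\mathbb{P}(\mathcal{E})\ge15/16$.
On $\mathcal{E}$ the network lies in $\mathcal{V}_\delta$.

On the $j$-th visit to a point $\theta$, we reveal all derivatives of $\psi$ of order less than $j$ at $\nu_0(\theta),\dots,\nu_J(\theta)$.
By the chain rule, these determine the answer that the search receives.
Each revealed quantity has the form $\Xi v$, with $v$ determined by the past and by the random choices of the search.
By induction, conditionally on this history, the restriction of $\Xi$ to the orthogonal complement of the vectors $v$ is still standard Gaussian.

Suppose that the next visit $\theta_k$ lies in one of the intervals, say $I_r$, and put $t=t(r)$.
In Lemma~\ref{lem:features} take $y_0=\nu_t(\theta_k)$.
For the other points take $\nu_{t'}(\theta_j)$ for all $j<k$ and all $t'$, together with $\nu_{t'}(\theta_k)$ for $t'\ne t$.
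The resulting $\beta$ is determined by the history and is orthogonal to all revealed vectors $v$.
Conditionally on the history, $\xi=\hat u_r^\top\Xi\beta$ is therefore standard Gaussian and independent of $\Xi-\xi\hat u_r\beta^\top$.
We condition on the latter as well.

The event $\mathcal{E}$ now restricts $\xi$ to an interval.
At $\theta_k$, a change in $\xi$ moves only token $t$, in the direction $\hat u_r$.
By (P3), $F_\psi(\theta_k)$ is monotone in $\xi$ on this interval, with slopes of modulus at least $\kappa_k=\kappa\varsigma|\beta^\top\varphi(y_0)|$.
The density of $\xi$ is below $1/2$.
So the conditional probability that $\mathcal{E}$ holds and $|F_\psi(\theta_k)|<\kappa_k/(16N^*)$ is at most $1/(16N^*)$.

We sum over $k$ and use (P1), \eqref{eq:sep} and Lemma~\ref{lem:features}.
Outside a subset of $\mathcal{E}$ of probability at most $1/16$, we obtain
\begin{equation}
\label{eq:repel}
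|\theta_k-q_r^\psi|\ge\exp(-CD^2)\prod_{j<k}|\theta_k-\theta_j|
\qquad\text{for all $k,r$ with }\theta_k\in I_r.
\end{equation}
Since $\frac12\cdot\frac{15}{16}>\frac1{16}$, there is an outcome in $\mathcal{E}$ for which both \eqref{eq:hit} and \eqref{eq:repel} hold.

\paragraph{Step 5: Counting.}
Fix this outcome and the index $r$ chosen in Step~3.
Let $e_j$ be the minimum of $e_0$ and the distances to $q_r^\psi$ of the first $j$ visits in $I_r$.
Suppose that the next visit in $I_r$ is within $e_j/2$ of $q_r^\psi$.
Then it is at least $e_i/2$ from the $i$-th visit in $I_r$, for $i\le j$, and at least $e_0/2$ from every visit outside $I_r$.
By \eqref{eq:repel},
\[
e_{j+1}\ge\exp(-CD^2)\,e_1\cdots e_j.
\]
Otherwise $e_{j+1}\ge e_j/2$, and the same inequality holds.
Induction gives $\log(1/e_{j+1})\le CD^22^j$.
With \eqref{eq:hit}, this yields
\[
\log\frac1{C\eps}\le CD^2\,2^{N/K}.
\]
Since $D\le C\log\log(1/\eps)$, taking logarithms proves (b). \qed

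\subsection{Proof of Lemma~\ref{lem:features}}
\label{app:features}

Let $\mathcal{W}$ be a $1/(CD)$-net of the unit sphere of $\RR^d$, with at most $(3CD)^d$ points.
For a uniform unit vector $v$ and a fixed $y\ne0$, we have $\mathbb{P}(|v^\top y|\le2\|y\|/(CD))<1/D$ when $C$ is large.
By a union bound, for any $y_0,\dots,y_k$ there is therefore $v\in\mathcal{W}$ with $|v^\top(y_0-y_j)|\ge\|y_0-y_j\|/(CD)$ for all $j$.
Put $x_v(y)=(2+v^\top y)^2/9\in[1/9,1]$ and $x_j=x_v(y_j)$.
Then
\begin{equation}
\label{eq:ridge}
|x_0-x_j|\ge\frac{2\|y_0-y_j\|}{9CD}.
\end{equation}

Let $\Delta=\exp(-3D)$.
The entries of $\varphi$ are the neurons
\[
\sigma\bigl(\pm\sqrt{j\Delta}\,(2+v^\top y)/3\bigr),\qquad v\in\mathcal{W},\quad1\le j\le D+1.
\]
The norms of $W_1$ and $b_1$ are at most $\sqrt{d'(D+1)\Delta}$, which is below $\delta$ for large $D$.
The two neurons with opposite signs sum to $f(j\Delta x_v(y))$, where
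\[
f(x)=\sigma(\sqrt x)+\sigma(-\sqrt x)=\sum_{l\ge1}f_lx^l,\qquad
f_l=\sqrt{\frac2\pi}\,\frac{(-1)^{l-1}}{2^{l-1}(l-1)!\,(2l-1)}.
\]
For $1\le i\le D+1$, take the finite difference
\[
\chi_i(x)=\frac{1}{i!\,f_i\Delta^i}\sum_{j=1}^i(-1)^{i-j}\binom ij f(j\Delta x)
=x^i+\sum_{l>i}\frac{f_l}{f_i}S(l,i)\Delta^{l-i}x^l.
\]
Here the Stirling numbers satisfy $S(l,i)\le i^l/i!\le\mathrm{e}^i\,i^{l-i}$, and $|f_l|\le|f_i|$.

Let $\Pi$ be Hermite interpolation at $x_0,\dots,x_k$, and let $\|\cdot\|_1$ be the sum of the moduli of the coefficients of a polynomial.
The nodes lie in $[0,1]$, so Newton's formula gives $\|\Pi x^l\|_1\le\sum_j\binom lj2^j=3^l$.
For $i\le k+1$ and large $D$, it follows that
\[
\|\Pi(\chi_i/x)-x^{i-1}\|_1\le(3\mathrm{e})^i\sum_{l>i}(3i\Delta)^{l-i}\le6i\Delta(3\mathrm{e})^i\le\tfrac12.
\]
The linear map $x^{i-1}\mapsto\Pi(\chi_i/x)$ on polynomials of degree at most $k$ thus has an inverse of norm at most $2$.

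Put $Q(x)=\prod_{j=1}^k(x-x_j)$, so that $\|Q\|_1\le2^k$.
We obtain $\chi=\sum_i\alpha_i\chi_i$ with $\sum_i|\alpha_i|\le2^{k+1}$ and $\Pi(\chi/x)=Q$.
Hence $\chi$ is $Q$ times an entire function, and $\chi(x_0)=x_0Q(x_0)$.
The function $\chi\circ x_v$ therefore vanishes at $y_1,\dots,y_k$ to the required orders.
It is a linear combination of the neurons.
Since $1/(i!|f_i|)\le2^{i+1}$, its coefficient vector is nonzero and has norm at most $\exp(CD^2)$.
Normalizing this vector and using $x_0\ge1/9$ and \eqref{eq:ridge} completes the proof. \qed

\end{document}
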